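# Quantitative linear independence of lattice Gabor systems and existence of best *n*-term approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linnell proved that the time-frequency shifts of a nonzero $g\in L^2(\mathbb R^d)$ along a lattice are linearly independent. We prove a quantitative version with no further assumption on $g$. The shifts indexed by a symmetric convex set have lower Riesz bound at least $e^{-C\nu}$, where $\nu$ is the largest number of lattice points in a central plane section of the set. For balls of radius $R$ this gives $e^{-CR^2}$ in every dimension. For $d=1$ it gives $e^{-Cm}$ for every convex index set with $m$ points. Both orders are optimal for lattices of density greater than one. For arbitrary sets of $m$ lattice points we obtain a doubly exponential bound, which we do not claim to be sharp. Hence every lattice Gabor system has Bechler's uniform linear independence property and admits best $m$-term approximants. We also show that best approximants exist for all finitely generated wavelet frames in $L^2(\mathbb R)$ with dilation $a$ and integer translations if and only if $a$ is rational.

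**Mathematics Subject Classification (2020).** Primary 42C15; Secondary 41A46, 41A50, 42C40, 46L10.

**Keywords.** Nonlinear approximation, Gabor frames, Wavelet frames, Riesz bounds, Fuglede–Kadison determinant.

## 1. Introduction

Bechler [2] showed that best $n$-term approximants from a Bessel dictionary exist if the dictionary has the *uniform linear independence* property (ULI). He asked to what extent Gabor and wavelet frames have this property. For Gabor frames this leads to a quantitative question: *how close to linearly dependent can finitely many Gabor atoms be?*

Over a lattice the atoms are never dependent. This is Linnell's theorem [16], and other proofs are given in [3, 7]. Without the lattice the statement is false [8]. Gröchenig [11] showed that independence is numerically very weak: the lower Riesz bounds of finite sections of a redundant Gabor frame with a Schwartz window decay faster than any power. Estimates from below are known for special windows, such as the dense class considered by Christensen and Lindner [5] and the Gaussian [12]. To our knowledge, no rate was known for general windows.

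We find the optimal rate for finite sections, valid for all nonzero windows in $L^2(\mathbb R^d)$. We also prove a bound depending on the index set only through its cardinality, which answers Bechler's question for all lattice Gabor systems. The main tool is an analogue of Mahler's coefficient inequality [17] on noncommutative tori. Linnell's theorem is not used. For wavelet frames the answer depends on the arithmetic of the dilation.

Section 2 contains definitions and quoted facts. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

Let $\Phi=\{\phi_j\}_{j\in J}$ be a bounded countable family of nonzero vectors in a Hilbert space $H$. We write $\Sigma_m(\Phi)$ for the set of linear combinations of at most $m$ of them. A *best $m$-term approximant* of $f\in H$ is a point of $\Sigma_m(\Phi)$ nearest to $f$.

**Definition 2.1.** The *lower Riesz bound* of a nonempty finite set $F\subset J$ is
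$$c(F)=\inf\Big\{\Big\|\sum_{j\in F}a_j\phi_j\Big\|:\ \sum_{j\in F}|a_j|^2=1\Big\}.$$
Put $c_m=\inf\{c(F):\#F\le m,\ c(F)>0\}$. The family has *ULI* if $c_m>0$ for all $m$.

The next fact is [2, Theorem 3.1], with the Bessel condition weakened.

**Proposition 2.2.** *If $\Phi$ has ULI and tends weakly to zero, then every $f\in H$ has a best $m$-term approximant for every $m$.*

*Proof.* A minimizing sequence in $\Sigma_m(\Phi)$ is bounded. Write its members as combinations of independent atoms. By ULI the coefficients are bounded. Along a subsequence the number of terms is fixed, each coefficient converges, and each index is either constant or leaves every finite set. This subsequence converges weakly to an element of $\Sigma_m(\Phi)$, and the norm is weakly lower semicontinuous. $\square$

**Definition 2.3.** For $z=(x,\omega)\in\mathbb R^{2d}$ let
$$W(z)g(t)=e^{2\pi i\omega\cdot(t-x/2)}g(t-x).$$
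Throughout, $\Lambda\subset\mathbb R^{2d}$ is a lattice of full rank, and $\rho=1/\operatorname{vol}(\mathbb R^{2d}/\Lambda)$ is its *density*. The *Gabor system* with window $g$ is $\mathcal G(g,\Lambda)=\{W(\lambda)g\}_{\lambda\in\Lambda}$.

We use the following standard facts from [10]. One has $W(z)W(z')=\sigma(z,z')W(z+z')$ with $\sigma(z,z')=e^{\pi i(\omega\cdot x'-x\cdot\omega')}$, so $c(F)$ is invariant under translations of $F$. The function $z\mapsto\langle f,W(z)g\rangle$ vanishes at infinity and has $L^2$ norm $\|f\|\|g\|$. Schwartz windows generate Bessel systems.

If $\mathcal G(g,\Lambda)$ is a frame with bounds $A,B$, its frame operator $S$ commutes with each $W(\lambda)$. Then $S^{-1/2}g$ generates a *Parseval frame*, that is, a frame with both bounds equal to $1$. Integrating the frame inequality for $W(z)f$ over a fundamental domain gives
$$A\le\rho\|g\|^2\le B.\tag{2.1}$$

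We say that $g$ has *Gaussian decay* if $|g(t)|+|\hat g(t)|\le Ce^{-\varepsilon|t|^2}$ for some $C,\varepsilon>0$. An example is $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. For two such functions, estimating once in time and once in frequency gives
$$|\langle g,W(z)h\rangle|\le C'e^{-\varepsilon'|z|^2}.\tag{2.2}$$

**Definition 2.4.** For a nonempty compact convex set $K=-K\subset\mathbb R^{2d}$ put
$$\nu(K)=\max\{\#(\Lambda\cap K\cap P):\ P\text{ a two-dimensional linear subspace}\}.$$
A finite set $F\subset\Lambda$ is *convex* if $F=\Lambda\cap\operatorname{conv}F$.

For the ball $B_R$ of radius $R\ge1$ centred at the origin, $\nu(B_R)\le C_\Lambda R^2$.

**Definition 2.5.** Define unitaries on $\ell^2(\Lambda)$ by $u_\lambda\delta_\gamma=\sigma(\lambda,\gamma)\delta_{\lambda+\gamma}$. The functional $\tau(x)=\langle x\delta_0,\delta_0\rangle$ is a trace on the von Neumann algebra they generate. A *polynomial* is a finite sum $p=\sum a_\lambda u_\lambda$. We write
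$$\|p\|_2^2=\sum|a_\lambda|^2,\qquad W(p)=\sum a_\lambda W(\lambda).$$
Let $\mu(E)=\tau(\mathbf 1_E(|p|))$ be the spectral distribution of $|p|=(p^*p)^{1/2}$. The *Fuglede–Kadison determinant* [9] of $p$ is
$$\Delta(p)=\exp\int\log s\,d\mu(s).$$

Here $\mu$ is a probability measure with $\int s^2d\mu=\|p\|_2^2$. If the operator $p$ is bounded below by $c$, then $\Delta(p)\ge c$. When the $u_\lambda$ commute, $\Delta$ is the Mahler measure.

**Definition 2.6.** For $a>1$ let $Df(x)=a^{1/2}f(ax)$ and $T_tf(x)=f(x-t)$, so that $T_tD=DT_{at}$. The *wavelet system* generated by nonzero $\psi_1,\dots,\psi_L\in L^2(\mathbb R)$ is
$$\mathcal A(\psi_1,\dots,\psi_L)=\{D^jT_k\psi_l:\ j,k\in\mathbb Z,\ 1\le l\le L\}.$$

We close this section with the discrete John theorem [22, Lemma 3.36] and the minimum modulus theorem [15, Lecture 11].

**Proposition 2.7.** *Let $n=2d$ and let $K$ be as in Definition 2.4. There are linearly independent $w_1,\dots,w_n\in\Lambda$ and integers $N_1\ge\dots\ge N_n\ge1$ such that*
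$$\Big\{\sum k_jw_j:\ k\in\mathbb Z^n,\ |k_j|<N_j\Big\}\subset\Lambda\cap K\subset\Big\{\sum k_jw_j:\ k\in\mathbb Z^n,\ |k_j|\le C_nN_j\Big\},$$
*where $C_n\ge1$ depends only on $n$.*

The cited lemma concerns open convex bodies. We apply it to a small neighbourhood of $K$ with the same lattice points.

**Proposition 2.8.** *Let $f$ be holomorphic for $|w|\le2eR$, with $|f(0)|=1$ and $|f|\le M$, and let $0<\eta<1$. Then $|f(w)|\ge M^{-H(\eta)}$ for all $|w|\le R$ outside a family of discs whose radii sum to at most $\eta R$. The constant $H(\eta)$ depends only on $\eta$.*

## 3. Formulation of results

Our main result is the following quantitative form of Linnell's theorem.

**Theorem 3.1.** *Let $0\ne g\in L^2(\mathbb R^d)$. There is $C=C(g,\Lambda)$ such that $\mathcal G(g,\Lambda)$ satisfies*
$$c(\Lambda\cap K)\ge e^{-C\nu(K)}$$
*for every nonempty compact convex set $K=-K$. If $\mathcal G(g,\Lambda)$ is a frame with lower bound $A$, then*
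$$c(\Lambda\cap K)\ge\sqrt A\,e^{-C_d\,\rho\,\nu(K)},$$
*where $C_d$ depends only on $d$.*

Thus a ball contains about $R^{2d}$ lattice points, but the exponent is only of order $R^2$. For $d=1$ symmetry is not needed.

**Corollary 3.2.** *If $d=1$ and $F\subset\Lambda$ is convex with $m$ points, both estimates of Theorem 3.1 hold for $c(F)$, with $12m$ in place of $\nu(K)$.*

*Proof.* A translate of $F$ lies in $\Lambda\cap K$, where $K=\operatorname{conv}F-\operatorname{conv}F$. If $F$ is collinear, then $\nu(K)=2m-1$. Otherwise Pick's formula and the Rogers–Shephard inequality give
$$\nu(K)\le2\rho\operatorname{area}K+2\le12\rho\operatorname{area}(\operatorname{conv}F)+2\le12m.\qquad\square$$

The second theorem shows that these rates are optimal.

**Theorem 3.3.** *Assume that $\rho>1$.*

(i) *If $g\ne0$ has Gaussian decay, there is $C=C(g,\Lambda)$ such that for all large $R$*
$$e^{-CR^2}\le c(\Lambda\cap B_R)\le e^{-R^2/C}.$$

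(ii) *Let $d=1$. There is $C=C(\rho)$ such that for every convex $F\subset\Lambda$ with $m$ points*
$$e^{-Cm}\le\inf_g c(F)\le Ce^{-m/C},$$
*where $g$ runs over the windows of Parseval frames $\mathcal G(g,\Lambda)$.*

The third theorem concerns arbitrary index sets.

**Theorem 3.4.** *Let $0\ne g\in L^2(\mathbb R^d)$. Then $\mathcal G(g,\Lambda)$ has ULI, and $c_m\ge\exp(-C^m)$ for some $C=C(g,\Lambda)$. Moreover:*

(i) *If $\mathcal G(g,\Lambda)$ is a frame with bounds $A,B$, then*
$$c_m\ge\tfrac14\sqrt{A/\rho}\,\Big(4m\sqrt{B/A}\Big)^{-(\rho+\rho^2+\dots+\rho^m)}.$$

(ii) *If $g$ has Gaussian decay, then $c_m\ge\exp(-Cm^4\log^2(2m))$ for some $C=C(g,\Lambda)$.*

From Proposition 2.2 we obtain:

**Corollary 3.5.** *For every lattice Gabor system with nonzero window, every $f\in L^2(\mathbb R^d)$ has a best $m$-term approximant for every $m$.*

We have not determined the true order of $c_m$. By Theorem 3.3, no general bound can be better than $e^{-Cm}$, which is the order in Nazarov's inequality for exponential sums [18].

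Theorem 3.4 does not extend to uniformly separated index sets. Take the Schwartz function and the dependent twelve-point configuration of [8]. By [12, Corollary 3.4], this configuration is a limit of independent ones. The union of widely spaced translates of the latter is a uniformly separated set with $c_{12}=0$.

The last theorem deals with wavelets.

**Theorem 3.6.** *Let $a>1$.*

(i) *If $a$ is rational, every system $\mathcal A(\psi_1,\dots,\psi_L)$ has ULI and tends weakly to zero.*

(ii) *If $a$ is irrational, there is a frame $\Phi=\mathcal A(\psi_1,\psi_2)$ with continuous generators for which $\Sigma_2(\Phi)$ is dense in $L^2(\mathbb R)$.*

(iii) *For all $a$ outside a set of Hausdorff dimension zero and every $s\in\mathbb N$, there is a compactly supported $\psi\in C^s(\mathbb R)$ such that $\mathcal A(\psi)$ is a frame without ULI.*

In case (ii), for $m\ge2$, no function outside the meagre set $\Sigma_m(\Phi)$ has a best $m$-term approximant. Together with Proposition 2.2 this gives:

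**Corollary 3.7.** *For $a>1$ the following are equivalent:*

- *$a$ is rational;*
- *every frame $\mathcal A(\psi_1,\dots,\psi_L)$ has ULI;*
- *for every such frame, best $m$-term approximants exist for all $m$ and all $f\in L^2(\mathbb R)$.*

## 4. Proofs of theorems

We need three lemmas. The first replaces the window by the determinant.

**Lemma 4.1.** *For every $g\ne0$ there are $\kappa>0$ and $b\ge1$ such that*
$$\|W(p)g\|\ge\kappa\,\Delta(p)^b\qquad\text{whenever }\|p\|_2\le1.$$
*If $\mathcal G(g,\Lambda)$ is a frame with lower bound $A$, one can take $b=\rho$ and $\kappa=\sqrt{A/(e\rho)}$.*

*Proof.* By homogeneity we may assume $\|p\|_2=1$. Let $\mu_0\le\mu$ be a positive measure of mass $t\in(0,1]$, and put $I=\int s^2d\mu_0$. Jensen's inequality, applied separately to $\mu_0$ and $\mu-\mu_0$, gives
$$2\log\Delta(p)\le t\log\frac It+(1-t)\log\frac1{1-t}\le t\log\frac It+t.$$
Hence
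$$\int s^2d\mu_0\ge\frac te\,\Delta(p)^{2/t}.\tag{4.1}$$

Write $Q_E=\mathbf 1_E(|p|)$. Since $\tau$ is a trace, $\|Q_E\delta_\gamma\|^2=\mu(E)$ for every $\gamma\in\Lambda$. For $\xi\in\ell^2(\Lambda)$ put $\mu_\xi(E)=\|Q_E\xi\|^2$, so that $\|p\xi\|^2=\int s^2d\mu_\xi$.

If $\mathcal G(h,\Lambda)$ is a Bessel system, its analysis operator $V_hf=(\langle f,W(\gamma)h\rangle)_{\gamma\in\Lambda}$ is bounded and satisfies $V_hW(\lambda)=u_\lambda V_h$. Choose a Schwartz function $h$ with $\xi=V_hg\ne0$. Choose a finitely supported $\xi'$ with $\|\xi-\xi'\|\le\|\xi\|/2$, and put $L=2\|\xi'\|_{\ell^1}^2$. Then for every Borel set $E$
$$\mu_\xi(E)\le2\|Q_E\xi'\|^2+2\|\xi-\xi'\|^2\le L\mu(E)+\|\xi\|^2/2.$$
So the minimum of the measures $\mu_\xi$ and $L\mu$ has mass at least $\|\xi\|^2/2$. Consequently there is $\mu_0\le\mu$ of mass $t=\|\xi\|^2/(2L)$ with $L\mu_0\le\mu_\xi$. The numbers $t$ and $L$ do not depend on $p$. By (4.1),
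$$\|V_h\|^2\|W(p)g\|^2\ge\|p\xi\|^2\ge\frac{Lt}e\,\Delta(p)^{2/t}.$$
This proves the first claim.

For a Parseval frame, $V_g$ is an isometry and the projection $\Pi=V_gV_g^*$ commutes with all $u_\lambda$. For $\xi=V_gg=\Pi\delta_0$ we get $\mu_\xi(E)=\|\Pi Q_E\delta_0\|^2\le\mu(E)$. By (2.1) the mass of $\mu_\xi$ is $1/\rho$, so (4.1) applies with $\mu_0=\mu_\xi$ and $t=1/\rho$. For a general frame, use $\|W(p)g\|\ge\sqrt A\,\|W(p)S^{-1/2}g\|$. $\square$

For a real linear functional $y$ on $\mathbb R^{2d}$ put $p_y=\sum a_\lambda e^{y(\lambda)}u_\lambda$. The second lemma is a version of Herman's subharmonicity argument [13]. Subharmonicity of $\log\Delta$ is due to Brown [4], and the last assertion is a Jensen inequality of the kind studied by Arveson [1]. We include a proof.

**Lemma 4.2.** *Let $p\ne0$ and $h=\max\{y(\lambda):a_\lambda\ne0\}$. Then*
$$\Delta(p)\ge e^{-h}\Delta(p_y).$$
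*In particular, $\Delta(p)\ge\min\{|a_\lambda|:a_\lambda\ne0\}$.*

*Proof.* For $\zeta\in\mathbb C$ and $\varepsilon>0$ put
$$P(\zeta)=\sum a_\lambda e^{\zeta(y(\lambda)-h)}u_\lambda,\qquad G=P^*P+\varepsilon,\qquad v(\zeta)=\tau(\log G).$$
Then $\partial v=\tau(G^{-1}P^*P')$. Since $1-PG^{-1}P^*=\varepsilon(PP^*+\varepsilon)^{-1}$, we get
$$\bar\partial\partial v=\varepsilon\,\tau\big(G^{-1}(P')^*(PP^*+\varepsilon)^{-1}P'\big)\ge0.$$
For real $\eta$, the unitary $Z\delta_\gamma=e^{i\eta y(\gamma)}\delta_\gamma$ fixes $\delta_0$, and $P(\zeta+i\eta)=e^{-i\eta h}ZP(\zeta)Z^*$. So $v$ depends only on $\operatorname{Re}\zeta$, and is therefore convex on $\mathbb R$. It is bounded above on $[0,\infty)$, hence nonincreasing. Letting $\varepsilon\downarrow0$ in $v(0)\ge v(1)$ proves the first claim.

For the second, choose $y$ whose maximum on the support is attained at a single point $\lambda$. Then $e^{-sh}p_{sy}\to a_\lambda u_\lambda$ in norm as $s\to\infty$, so $\Delta(p)\ge|a_\lambda|$. $\square$

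The third lemma is the noncommutative Mahler inequality. In the classical inequality [17] the exponent is the sum of the degrees. Here it is the product of the two largest degrees. The choice of a dominant term is borrowed from the Wiman–Valiron method.

**Lemma 4.3.** *Let $n=2d$, let $w_1,\dots,w_n\in\Lambda$ be linearly independent, and write $u_k=u_{k_1w_1+\dots+k_nw_n}$ for $k\in\mathbb Z^n$. Let $N\ge M\ge1$. If $p=\sum a_ku_k$ is supported in $|k_1|\le N$, $|k_2|,\dots,|k_n|\le M$, then*
$$\Delta(p)\ge e^{-CNM}\|p\|_2,$$
*where $C$ depends only on $n$.*

*Proof.* Assume $p\ne0$. Write $k=(k_1,k')$ and put
$$\beta=N/M\ge1,\qquad q(k)=k_1^2/\beta+L\beta|k'|^2,$$
where $L=L(n)\ge1$ is fixed below. On the support of $p$ we have $q\le Q:=nLNM$.

*Step 1.* Choose $l$ maximizing $|a_k|e^{q(k)}$, and let $y^0=\nabla q(l)$. Then $|a_l|\ge e^{-Q}\max_k|a_k|$, and
$$q(k)=q(l)+y^0\cdot(k-l)+q(k-l).\tag{4.2}$$
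For $y=y^0+(r,0,\dots,0)$, the choice of $l$ and (4.2) give
$$p_y=a_le^{y\cdot l}\,u_l\sum_kb_ke^{rk_1}u_k,\qquad b_0=1,\quad|b_k|\le e^{-q(k)},\tag{4.3}$$
where the $b_k$ do not depend on $r$. Completing the square shows that for all real $r$
$$\sum_{j\in\mathbb Z}e^{-j^2/\beta+rj}\le(1+\sqrt{\pi\beta})\,e^{\beta r^2/4}\le e^{\beta(2+r^2/4)}.\tag{4.4}$$

*Step 2.* We choose $r$ so that the part of the sum in (4.3) with $k'=0$ is invertible. The function $f(w)=\sum_jb_{(j,0)}e^{jw}$ has period $2\pi i$ and mean $1$ on the imaginary axis. So $|f(w_0)|\ge1$ for some $w_0\in i\mathbb R$.

Apply Proposition 2.8 to $f(w_0+w)/f(w_0)$ with $R=4$ and $\eta=1/5$, using (4.4) as the upper bound. The diameters of the exceptional discs sum to less than $2$. Hence some line $\operatorname{Re}w=r$ with $|r|\le1$ misses them. The disc $|w|\le4$ contains a full period of this line. Therefore $|f|\ge e^{-C_0\beta}$ on the whole line, with an absolute constant $C_0$.

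Since $u_{(j,0)}$ is the $j$-th power of the unitary $u_{w_1}$, the spectral theorem shows that $\sum_jb_{(j,0)}e^{rj}u_{(j,0)}$ is bounded below by $e^{-C_0\beta}$.

*Step 3.* Take $L=C_0+n+5$. By (4.4), the terms with $k'\ne0$ have total norm at most
$$e^{3\beta}\sum_{k'\ne0}e^{-L\beta|k'|^2}\le e^{(4-L)\beta}\sum_{k'}e^{-|k'|^2}\le2^ne^{(4-L)\beta}\le\tfrac12e^{-C_0\beta}.$$
Thus $\Delta(p_y)\ge\frac12|a_l|e^{y\cdot l-C_0\beta}$. By (4.2), $y\cdot(k-l)\le Q+2N$ on the support of $p$. Lemma 4.2 now gives
$$\Delta(p)\ge\tfrac12|a_l|\,e^{-C_0\beta-Q-2N}\ge\tfrac12e^{-C_0\beta-2Q-2N}(3N)^{-n/2}\|p\|_2.$$
Since $\beta\le N\le NM$, the lemma follows. $\square$

### 4.1. Proof of Theorem 3.1

Take $w_j$ and $N_j$ from Proposition 2.7. The first inclusion, restricted to the plane spanned by $w_1,w_2$, gives $\nu(K)\ge N_1N_2$. By the second inclusion, Lemma 4.3 applies with $N=C_nN_1$ and $M=C_nN_2$ to every $p$ supported in $\Lambda\cap K$. Hence
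$$\Delta(p)\ge e^{-C\nu(K)}\|p\|_2,$$
with $C$ depending only on $d$. Lemma 4.1 gives $c(\Lambda\cap K)\ge\kappa e^{-bC\nu(K)}$. As $\nu(K)\ge1$, the factor $\kappa$ can be absorbed into the exponent. For a frame we have $b=\rho\ge1$, and the factor $(e\rho)^{-1/2}$ is absorbed by increasing $C$. $\square$

### 4.2. Proof of Theorem 3.3

The lower bounds follow from Theorem 3.1 and Corollary 3.2. For the upper bounds, identify $(x,\omega)$ with $z=x+i\omega\in\mathbb C^d$. We use the expansion in normalized Hermite functions [10, Section 3.4]:
$$W(z)\varphi=e^{-\pi|z|^2/2}\sum_\alpha\big(\pi^{|\alpha|}/\alpha!\big)^{1/2}z^\alpha h_\alpha.\tag{4.5}$$

(i) Fix $s>1$ with $s^{4d}<\rho$, and let $X=\operatorname{span}\{h_\alpha:|\alpha|\le\pi s^4R^2\}$. As $R\to\infty$,
$$\dim X\sim s^{4d}\operatorname{vol}B_R,\qquad\#(\Lambda\cap B_R)\sim\rho\operatorname{vol}B_R.$$
So for large $R$ there is $f=\sum_{|\lambda|\le R}a_\lambda W(\lambda)g$ orthogonal to $X$, with $\sum|a_\lambda|^2=1$.

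By (4.5), $\operatorname{dist}(W(z)\varphi,X)^2$ is the probability that a Poisson variable of mean $\pi|z|^2$ exceeds $\pi s^4R^2$. For $|z|\le sR$ this is at most $e^{-\varepsilon R^2}$, with $\varepsilon=\varepsilon(s)>0$. Now write
$$W(\lambda)g=\int\langle g,W(z)\varphi\rangle\,\sigma(\lambda,z)\,W(\lambda+z)\varphi\,dz$$
and split the integral at $|z|=(s-1)R$. By (2.2), $\operatorname{dist}(W(\lambda)g,X)\le Ce^{-\varepsilon_1R^2}$ for $|\lambda|\le R$, with $\varepsilon_1>0$. Hence $\|f\|=\operatorname{dist}(f,X)\le C'R^de^{-\varepsilon_1R^2}$, which proves (i).

(ii) *Step 1.* We recall Perelomov's relation [19], in the rescaled form used in [14]. Let $\chi=1$ on $2\Lambda$ and $\chi=-1$ on $\Lambda\setminus2\Lambda$. Then
$$\sum_{\lambda\in\Lambda}\chi(\lambda)e^{-\pi(\rho-1)|\lambda|^2/2}\,W(\lambda)\varphi=0.$$
Indeed, put $f_k(z)=z^ke^{-\pi|z|^2/2}$ and $\Gamma=\sqrt\rho\,\Lambda$. By (4.5), the relation says that $\sum_\Gamma f_k(\gamma)=2\sum_\Gamma f_k(2\gamma)$ for all $k\ge0$. This is the Poisson summation formula, because $\Gamma$ is its own symplectic dual and the symplectic Fourier transform of $f_k$ is $2f_k(2\,\cdot)$.

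Let $q(z)=|Tz|^2$ with $T\in SL_2(\mathbb R)$. There is a unitary $U$ with $UW(z)U^*=W(Tz)$ [10, Section 9.4]. So $\mathcal G(U^*\varphi,\Lambda)$ is unitarily equivalent to $\mathcal G(\varphi,T\Lambda)$. The latter is a frame by the theorem of Lyubarskii and Seip–Wallstén [20], since $\rho>1$. The associated Parseval window $g=S^{-1/2}U^*\varphi$ satisfies
$$\sum_{\lambda\in\Lambda}\chi(\lambda)e^{-\pi(\rho-1)q(\lambda)/2}\,W(\lambda)g=0.\tag{4.6}$$

*Step 2.* We adapt $q$ to $F$. We may assume $m\ge12$. At least $m^2/4$ ordered pairs of points of $F$ are congruent modulo $2\Lambda$, and their midpoints lie in $F$. Translate $F$ so that the most frequent midpoint is $0$. Then $F_0=F\cap(-F)$ has $m_0\ge m/4$ points.

There is an ellipse $E$ centred at $0$ with
$$\Lambda\cap E\subset F,\qquad\rho\operatorname{area}E\ge m_0/12.$$
If $F_0$ is not collinear, Pick's formula gives $\rho\operatorname{area}(\operatorname{conv}F_0)\ge m_0/2-1\ge m_0/6$, and we take the John ellipse of $\operatorname{conv}F_0$. Otherwise $F_0=\{jv_1:|j|\le N\}$ for some basis $v_1,v_2$ of $\Lambda$, and we take $E=\{xv_1+yv_2:(x/N)^2+4y^2\le1\}$.

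Write $E=\{q\le s\}$ with $q$ as in Step 1. Then $\pi(\rho-1)s\ge\varepsilon m$, where $\varepsilon=(1-1/\rho)/48$.

*Step 3.* Keep in (4.6) only the terms with $\lambda\in E$. The coefficient at $0$ is $1$, and the synthesis operator of a Parseval frame has norm $1$. Hence
$$c(F)^2\le\sum_{\lambda\in\Lambda\setminus E}e^{-\pi(\rho-1)q(\lambda)}.$$
For $t\in\mathbb N$, the set $(t+1)E$ is covered by $Ct^2$ translates of $\frac12E$. Each contains at most $\#(\Lambda\cap E)\le m$ lattice points. Summing over the shells $(t+1)E\setminus tE$ gives
$$c(F)^2\le Cm\sum_{t\ge1}t^2e^{-\varepsilon mt^2}\le C(\rho)e^{-\varepsilon m/2}.\qquad\square$$

### 4.3. Proof of Theorem 3.4

Let $p=\sum_{j=1}^ma_ju_{\lambda_j}$ with distinct $\lambda_j$, $\|p\|_2=1$ and $|a_1|\ge\dots\ge|a_m|$. Put $a_{m+1}=0$, and let $p^{(k)}$ be the sum of the first $k$ terms. Lemmas 4.1 and 4.2 give
$$\|W(p^{(k)})g\|\ge\kappa|a_k|^b,$$
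while $\|W(p-p^{(k)})g\|\le m\|g\|\,|a_{k+1}|$.

Put $\theta=\kappa/(2m\|g\|)$. Lemma 4.1 applied to $u_0$ shows that $\kappa\le\|g\|$, so $|a_1|\ge m^{-1/2}\ge\theta$. Let $k\le m$ be the first index with $|a_{k+1}|\le\theta|a_k|^b$. By induction over the earlier indices, $|a_k|\ge\theta^{1+b+\dots+b^{k-1}}$. Therefore
$$\|W(p)g\|\ge\frac\kappa2|a_k|^b\ge\frac\kappa2\,\theta^{\,b+b^2+\dots+b^m}.$$
This proves $c_m\ge\exp(-C^m)$.

For a frame we have $b=\rho$ and $\kappa=\sqrt{A/(e\rho)}$, and (2.1) gives $\|g\|/\kappa\le\sqrt{eB/A}$. Since $2\sqrt e<4$, (i) follows.

For (ii) we first use an isolation argument to show that every $p$ with at most $m$ terms and support of diameter at most $R$ satisfies
$$\Delta(p)\ge\frac{\|p\|_2}{2\sqrt m}\,e^{-C_\Lambda Rm\log(2m)}.\tag{4.7}$$
Identify $\Lambda$ with $\mathbb Z^n$. Put $L=\log(2m)$, $Y=3nLm$ and $\Theta(y)=\max_k(\log|a_k|+y\cdot k)$. On any line, $\Theta$ is piecewise affine with fewer than $m$ corners. So for each coordinate vector $e_i$, the proportion of $y\in[0,Y]^n$ for which $\Theta$ is not affine on $[y-Le_i,y+Le_i]$ is at most $2Lm/Y<1/n$. Choose $y\in[0,Y]^n$ for which $\Theta$ is affine on all $n$ segments.

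An index $l$ attaining the maximum at $y$ then attains it along these segments. If $k\ne l$, then $|k_i-l_i|\ge1$ for some $i$. Comparing the two terms at $y\pm Le_i$ gives $|a_k|e^{y\cdot k}\le e^{\Theta(y)}/(2m)$. Thus $\Delta(p_y)\ge\frac12e^{\Theta(y)}$, and Lemma 4.2 yields (4.7).

Now let $\#F\le m$ and $\ell\ge1$. Join two points of $F$ when their distance is at most $\ell$. Each connected component has diameter at most $m\ell$. By (4.7) and Lemma 4.1, the corresponding diagonal blocks of the Gram matrix are bounded below by $\exp(-C\ell m^2\log(2m))$. By (2.2), the rest of the Gram matrix has norm at most $C'me^{-\varepsilon'\ell^2}$. For $\ell=C''m^2\log(2m)$ with $C''$ large, the second quantity is at most half the first. This proves (ii). $\square$

### 4.4. Proof of Theorem 3.6

(i) The operators $D^jT_t$ tend weakly to zero as $|j|+|t|\to\infty$, as one checks on $C_c(\mathbb R)$. So the system tends weakly to zero. Also,
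$$(D^jT_k)^{-1}D^{j+i}T_{k'}=D^iT_{k'-a^ik},$$
and $\mathbb Z+a^i\mathbb Z$ is discrete for rational $a$. Hence every sequence of such quotients has a subsequence which is constant or tends weakly to zero.

Suppose ULI fails. Then for some $m$ there are independent tuples $(\gamma_{n,i}\psi_{l_i})_{i=1}^m$, with each $\gamma_{n,i}$ of the form $D^jT_k$, whose Gram matrices $G_n$ have least eigenvalue tending to $0$. Pass to a subsequence on which each $\gamma_{n,i}^{-1}\gamma_{n,i'}$ is constant or tends weakly to zero. The first alternative defines an equivalence relation on $\{1,\dots,m\}$. The diagonal blocks of $G_n$ given by its classes are positive definite and independent of $n$. All other entries tend to zero. So $G_n$ has a positive definite limit, a contradiction.

(ii) As in [2, Theorem 3.2], we use near dependencies to magnify small perturbations. Here all perturbations must be stored in the generators.

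*Step 1.* Let $\mathcal S_0=\{u:\hat u\in C_c^\infty(\mathbb R\setminus\{0\})\}$. We claim that for $u\in\mathcal S_0$ the systems $\mathcal A(T_tD^Ju)$, with $t\in\mathbb R$ and integers $J\ge0$, have a common Bessel bound $B(u)$.

Their atoms are $D^iT_{t_k}u$, where the points $t_k=a^J(k+t)$ are $1$-separated. For $v(x)=\langle f,D^iT_xu\rangle$ we have
$$\sum_k|v(t_k)|^2\le2\big(\|v\|^2+\|v'\|^2\big)\le C_u\int_{a^i\operatorname{supp}\hat u}|\hat f|^2.$$
The sets $a^i\operatorname{supp}\hat u$ have bounded overlap, which proves the claim.

*Step 2.* Choose $w_0\in\mathcal S_0$ with $\operatorname{supp}\hat w_0\subset[-\frac12,\frac12]$ and $\sum_j|\hat w_0(a^j\xi)|^2=1$ for $\xi\ne0$. Then $\mathcal A(w_0)$ is a Parseval frame. Choose $v_n\in\mathcal S_0$ whose derivatives $v_n'$ are dense in $L^2(\mathbb R)$. We put
$$\psi=\sum_{n\ge0}w_n,\qquad w_n=a^{-3J_n/4}\,T_{-k_n}D^{J_n}v_n\quad(n\ge1),$$
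with parameters defined inductively. First take $J_n\in\mathbb N$ so large that
$$a^{-3J_n/4}B(v_n)^{1/2}\le2^{-n-1},\qquad\|w_n\|_\infty\le2^{-n},$$
$$\|w_n\|\le2^{-n}\min\{1,|h_1|,\dots,|h_{n-1}|\},\qquad\|(w_0+\dots+w_{n-1})'\|\le a^{J_n/4}/n.$$
These conditions do not involve $k_n$. Since $a$ is irrational, we can then choose integers $k_n,l_n$ such that
$$h_n=al_n-k_n\ne0,\qquad a^{J_n}|h_n|\,\|v_n''\|\le1/n.$$

The function $\psi$ is continuous and belongs to $L^2(\mathbb R)$. By Step 1, the analysis operators of $\mathcal A(\psi)$ and $\mathcal A(w_0)$ differ by at most $\frac12$ in norm, and $\mathcal A(D\psi)$ is a Bessel system. So $\Phi=\mathcal A(\psi,D\psi)$ is a frame.

*Step 3.* The function
$$f_n=\frac{D^{-J_n}T_{k_n}\psi-D^{-J_n-1}T_{l_n}D\psi}{h_na^{J_n/4}}=\frac{D^{-J_n}T_{k_n}(1-T_{h_n})\psi}{h_na^{J_n/4}}$$
belongs to $\Sigma_2(\Phi)$. The terms $w_i$ with $i<n$ contribute to it at most $1/n$ in norm. Those with $i>n$ contribute at most $2^{1-n}$. The term $w_n$ contributes $(v_n-T_\eta v_n)/\eta$ with $\eta=a^{J_n}h_n$, which is within $1/n$ of $v_n'$. Hence $\|f_n-v_n'\|\to0$, and $\Sigma_2(\Phi)$ is dense.

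(iii) The function $\beta(\xi)=\prod_{j\ge1}\cos(2\pi a^{-j}\xi)$ is the Fourier transform of a compactly supported measure. The Erdős–Kahane theorem (see [21]) states that for all $a>1$ outside a set of Hausdorff dimension zero, $|\beta(\xi)|\le C(1+|\xi|)^{-\varepsilon}$ for some $C,\varepsilon>0$. For such $a$, take an integer $r>(s+3)/\varepsilon$ and define $\hat\psi_0(\xi)=\xi\beta(\xi)^r$. Then $\psi_0\in C^s(\mathbb R)$ has compact support.

We have $|\hat\psi_0(\xi)|\le C|\xi|(1+|\xi|)^{-3}$. Also $\inf_{\xi\ne0}\sum_j|\hat\psi_0(a^j\xi)|^2>0$, because $\hat\psi_0$ has no zeros in a punctured neighbourhood of $0$. These two conditions imply that $\{D^jT_{k/N}\psi_0\}$ is a frame for all large integers $N$ [6, Section 3.3.2]. Equivalently, $\mathcal A(\psi)$ is a frame for $\psi=\psi_0(\cdot/N)$.

Since $\hat\psi(a\xi)=a\cos^r(2\pi N\xi)\hat\psi(\xi)$, we have $D^{-1}\psi=\sum_{i\in I}b_iT_i\psi$ for a finite set $I\subset\mathbb Z$. We may assume that $a$ is irrational. Choose integers $k,l$ with $h=al-k$ and $0<|h|<1$. Then
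$$D^{-1}T_l\psi-\sum_{i\in I}b_iT_{k+i}\psi=T_k(T_h-1)D^{-1}\psi,$$
and the right side tends to $0$ in norm as $h\to0$. The atoms on the left are linearly independent. Indeed, the first is a nontrivial combination of noninteger translates of $\psi$, the others are integer translates, and distinct translates of a nonzero $L^2$ function are independent. Hence $c_{\#I+1}=0$. $\square$

## References

[1] W. B. Arveson, Analyticity in operator algebras, Amer. J. Math. **89** (1967), 578–642.

[2] P. Bechler, Existence of the best *n*-term approximants for structured dictionaries, Arch. Math. (Basel) **99** (2012), 61–70.

[3] M. Bownik and D. Speegle, Linear independence of Parseval wavelets, Illinois J. Math. **54** (2010), 771–785.

[4] L. G. Brown, Lidskii's theorem in the type II case, in: Geometric methods in operator algebras (Kyoto, 1983), Longman, Harlow, 1986, 1–35.

[5] O. Christensen and A. M. Lindner, Lower bounds for finite wavelet and Gabor systems, Approx. Theory Appl. **17** (2001), 18–29.

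[6] I. Daubechies, Ten lectures on wavelets, SIAM, Philadelphia, 1992.

[7] C. Demeter and S. Z. Gautam, On the finite linear independence of lattice Gabor systems, Proc. Amer. Math. Soc. **141** (2013), 1735–1747.

[8] M. Faulhuber, P. Petersen, J. T. van Velthoven, and F. Voigtlaender, Linear dependence of time-frequency shifts of a Schwartz function, arXiv:2608.05044.

[9] B. Fuglede and R. V. Kadison, Determinant theory in finite factors, Ann. of Math. **55** (1952), 520–530.

[10] K. Gröchenig, Foundations of time-frequency analysis, Birkhäuser, Boston, 2001.

[11] K. Gröchenig, Linear independence of time-frequency shifts?, Monatsh. Math. **177** (2015), 67–77.

[12] S. Guan, K. A. Okoudjou, and F. Ren, Linear dependence of time-frequency shifts: counting, stability, and geometry, arXiv:2612.29997.

[13] M. R. Herman, Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2, Comment. Math. Helv. **58** (1983), 453–502.

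[14] E. Kapit and E. Mueller, Exact parent Hamiltonian for the quantum Hall states in a lattice, Phys. Rev. Lett. **105** (2010), 215303.

[15] B. Ya. Levin, Lectures on entire functions, Amer. Math. Soc., Providence, 1996.

[16] P. A. Linnell, Von Neumann algebras and linear independence of translates, Proc. Amer. Math. Soc. **127** (1999), 3269–3277.

[17] K. Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc. **37** (1962), 341–344.

[18] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. **5** (1994), 663–717.

[19] A. M. Perelomov, On the completeness of a system of coherent states, Theoret. Math. Phys. **6** (1971), 156–164.

[20] K. Seip and R. Wallstén, Density theorems for sampling and interpolation in the Bargmann–Fock space II, J. Reine Angew. Math. **429** (1992), 107–113.

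[21] P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, Geom. Funct. Anal. **24** (2014), 946–958.

[22] T. Tao and V. Vu, Additive combinatorics, Cambridge Univ. Press, Cambridge, 2006.
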